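# Widely Linear Equivalence for Random Features with Arbitrary Activations

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian equivalence replaces a nonlinear random feature matrix by a linear term plus independent Gaussian noise. In the complex domain this leaves out standard activations: the complex tanh has poles and infinite variance. We prove an equivalence principle for measurable activations that may depend on the dimension and need not have any finite moment. Only their scale is constrained. The surrogate keeps the widely linear response, resamples the residual independently, and adds an explicit term of rank two. It reproduces local fields, almost sure spectra, and training and test errors for real, proper and improper Gaussian inputs. For the spectrum, its noise can be taken Gaussian if and only if a Lindeberg-type condition holds. We also determine the cost of poles. With simple poles, approximating a linear classifier in dimension $d$ requires width of order $d\log d$, and we find the exact optimal error at that scale. With a multiple pole, no polynomial width does better than guessing.

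## 1 Introduction

A random feature matrix $f(H)$ is obtained by applying an activation $f$ to every entry of $H=XW/\sqrt d$, where $X$ contains the data and $W$ the weights. The Gaussian equivalence principle (GEP) says that, in high dimension, $f(H)$ behaves like a linear function of $H$ plus independent Gaussian noise.

Kanazawa (2026a) formulated the complex GEP with the surrogate
$$\mu 1_n1_p^\top+c_1H+c_2\overline H+Z. \tag{1}$$
That paper proves equivalence of the expected spectral distributions when one factor is proper and $f$ satisfies a polynomially weighted Lipschitz condition. It conjectures equivalence for improper inputs, weighted resolvent traces, and training and test errors. Its experiments show good agreement for discontinuous activations, but growing discrepancies for monomials of increasing degree.

The range of admissible activations matters particularly over $\mathbb C$. By Liouville's theorem a nonconstant entire function is unbounded, and the holomorphic extensions of tanh and the logistic sigmoid have poles. At a complex Gaussian argument, even a simple pole has infinite variance. The noise $Z$ in (1) is then undefined. We therefore ask what the surrogate is for an arbitrary activation, and when it is Gaussian.

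Theorem 1 answers the first question. The residual of the linear projection can be replaced by independent copies of itself, without any regularity or moment assumption. The resulting noise may be Gaussian, sparse or heavy-tailed. Theorem 2 answers the second question with a necessary and sufficient condition. In particular, the conjectured resolvent equivalence holds almost surely for every square-integrable activation and all pseudo-variances. The learning statement holds for delocalized readouts once a term of rank two is added to (1).

Theorem 3 shows that poles change what the features can represent. With $p\sim\psi_*d\log d$ complex tanh features, the least error with which any readout can imitate a linear classifier tends to
$$\frac1\pi\arctan\sqrt{\frac{0.278\ldots}{\psi_*}}.$$
At proportional width these features thus do no better than guessing, whatever the sample size or training algorithm.

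The proofs rest on one factorization formula. For a sum of small but otherwise arbitrary functions of weakly correlated Gaussian variables, dependence changes the characteristic function only by a Gaussian factor.

Section 2 reviews earlier work, and Section 3 fixes the notation. Section 4 constructs the surrogate. Section 5 states and proves the equivalence theorems. Section 6 treats holomorphic activations, and Section 7 concludes. Two technical estimates are proved in the appendices.

## 2 Related Work

### 2.1 Gaussian Equivalence

The real spectral GEP was developed by Pennington and Worah (2017), Louart et al. (2018), Péché (2019), and Benigni and Péché (2021). Cheng and Singer (2013) allowed discontinuous inner-product kernels under $L^2$ assumptions. The local laws of Fan et al. (2026) and Ma and Misiakiewicz (2026) require concentration of quadratic forms. In the non-Gaussian regime studied here, even the norm of a row fails to concentrate. Kanazawa (2026b) derives a sextic equation for the spectrum of (1) under a self-averaging assumption.

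Goldt et al. (2022) proved equivalence for local fields. Hu and Lu (2023) treated strongly convex learning with smooth odd activations. Montanari and Saeed (2022) showed that, for sub-Gaussian features, Gaussianity of local fields implies universality of nonconvex empirical risk minimization. We borrow their polynomial approximation of Gibbs averages. The row-by-row comparison is Lindeberg's method; see Chatterjee (2006).

### 2.2 Heavy Tails and Complex Activations

Heavy-tailed matrices with independent entries were analyzed by Ben Arous and Guionnet (2008) and Belinschi et al. (2009). Takanami et al. (2026) study learning with such matrices by the replica method. Guionnet and Piccolo (2025) consider heavy-tailed weights with a bounded activation. Here the weights are Gaussian and the activation creates the tails. To our knowledge, Theorems 1 and 2 are new also for real matrices.

Our factorization formula is related to the central limit theorem of Breuer and Major (1983), its extension to arrays by Bardet and Surgailis (2013), and the stable limits of Sly and Heyde (2008). It needs neither stationarity nor regularly varying tails. Reducing Hermite diagrams to pairs is the classical Breuer–Major strategy. Following Kanazawa (2026a), we call these pairs dimers.

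Activations with poles were advocated by Kim and Adalı (2003). They were used with random hidden weights in the fully complex extreme learning machine of Li et al. (2005).

## 3 Notation and Definitions

Let $\mathcal N_{\mathbb C}(0,v,\tau)$ be the centered complex Gaussian law with variance $v$ and pseudo-variance $\tau$. The matrices $X\in\mathbb C^{n\times d}$ and $W\in\mathbb C^{d\times p}$ have independent entries with laws $\mathcal N_{\mathbb C}(0,1,\tau_x)$ and $\mathcal N_{\mathbb C}(0,1,\tau_w)$. Other variances can be absorbed into $f$. The fixed parameters $|\tau_x|,|\tau_w|\le1$ are arbitrary, and $\tau_x=\tau_w=1$ is the real model. Except in Theorem 3, $n/d$ and $p/d$ tend to positive finite limits.

Rows of a matrix carry a subscript $i$, and $w_\alpha$ is column $\alpha$ of $W$. We write
$$H=XW/\sqrt d,\qquad Y=f(H),\qquad x=X_1,\qquad h_\alpha=H_{1\alpha}.$$

Let $h\sim\gamma=\mathcal N_{\mathbb C}(0,1,\tau_x\tau_w)$. The support of $\gamma$ is either $\mathbb C$ or a line containing all entries of $H$. Polynomials and Hermite expansions refer to real coordinates on this support. The symbol $\|\cdot\|_r$ denotes the $L^r(\gamma)$ norm of a function or the $\ell_r$ norm of a vector. Constants $C,c>0$ may change from line to line.

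A sequence of Borel functions $f=f_n:\mathbb C\to\mathbb C$ is *admissible* if
$$\sup_n\mathbb E\min\{|f_n(h)|^2,n\}<\infty,\qquad \lim_{M\to\infty}\limsup_{n\to\infty}\,n\,\mathbb P(|f_n(h)|>M\sqrt n)=0. \tag{2}$$
Equivalently, the average of $n$ independent copies of $|f_n(h)|^2$ is tight. This is a normalization: every sequence satisfies it after division by sufficiently large constants. Every fixed $f\in L^2(\gamma)$ is admissible. Section 6 gives examples with infinite variance and nontrivial limits.

For a constant $K$ and any sequence $\delta_n\to0$, the *delocalized readouts* are
$$\mathcal D_n=\{a\in\mathbb C^p:\|a\|_2\le K,\ \|a\|_\infty\le\delta_n\}.$$
We regard $\mathcal D_n^k$ as a set of $p\times k$ matrices.

We use the standard Gaussian singular value bounds and the Bernstein, bounded differences, symmetrization and contraction inequalities; see Vershynin (2018).

## 4 Non-Gaussian Surrogate

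### 4.1 Truncated Widely Linear Decomposition

Put $f^\circ=f\,\mathbf 1\{|f|\le\sqrt n\}$ and $\mu=\mathbb Ef^\circ(h)$. Let $\ell$ and $q$ be the Hermite components of $f^\circ$ of degrees one and two. Thus $\ell(h)=c_1h+c_2\overline h$. By (2), the functions $f^\circ,\ell,q$ are bounded in $L^2(\gamma)$.

Let $G$ be an independent $n\times p$ matrix with i.i.d. entries of law $\gamma$. Define
$$R=(f-\ell)(G),\qquad u_i=\mathbb E[q(H_{i1})\mid X],\qquad \tilde u_\alpha=\mathbb E[q(H_{1\alpha})\mid W].$$
The surrogate is
$$Q=c_1H+c_2\overline H+R+u1_p^\top+1_n\tilde u^\top. \tag{3}$$
Truncation enters only through $\ell$ and $q$. The noise $R$ retains the full tail of $f$.

### 4.2 Reduction to the Gaussian Surrogate

Let $Z$ have i.i.d. centered Gaussian entries with the variance and pseudo-variance of $(f^\circ-\mu-\ell)(h)$. Denote by $Q^{\rm G}$ the matrix (3) with $R$ replaced by $\mu1_n1_p^\top+Z$. This is (1) plus a term of rank at most two.

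That term does not affect spectral distributions, although second-order terms are known to create outliers (Benigni and Péché, 2022). It does affect predictions. For example, take proper inputs, $f(h)=|h|^2-1$ and $a=p^{-1/2}1_p$. By the theorems below, $Y_1a$ is asymptotically normal given $W$, with variance $1+\lim p/d$. The model (1) gives variance $1$.

## 5 Equivalence for Arbitrary Activations

We first specify the learning problem. Fix $k$ and deterministic matrices $\Theta\in\mathbb C^{d\times k}$ with $\|\Theta\|_{\rm F}\le K$. The labels are $y_i=\varphi(X_i\Theta,e_i)\in\mathbb C$, where $\varphi$ is a fixed Borel function and the $e_i$ are i.i.d. real variables independent of everything else. We assume that the law of $(X_i\Theta,e_i)$ does not depend on $n$.

Let $\mathcal L,\mathcal L'$ be bounded Lipschitz losses. For $V\in\{Y,Q\}$, the training objective and the test error of a fixed readout $A$ are
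$$\widehat{\mathcal R}_V(A)=\frac1n\sum_{i=1}^n\mathcal L(V_iA,y_i)+r_n(A),\qquad \mathcal R_V(A)=\mathbb E[\mathcal L'(V_1A,y_1)\mid W].$$
The penalty $r_n\ge0$ and the nonempty constraint set $\mathcal C_n\subseteq\mathcal D_n^k$ are arbitrary and may depend on $W$. A *$t$-minimizer* is a point of $\mathcal C_n$ whose objective is within $t$ of the infimum.

**Theorem 1 (Equivalence principle).** *Let $f$ be admissible. There are sets $\Omega_n$, not depending on $f$, with $\mathbb P(W\in\Omega_n)\to1$, such that the following hold.*

*(a) Local fields. Given $W$, the bounded Lipschitz distance between the laws of $(Y_1A,x\Theta)$ and $(Q_1A,x\Theta)$ tends to zero, uniformly over $W\in\Omega_n$, $A\in\mathcal D_n^k$ and $\|\Theta\|_{\rm F}\le K$.*

*(b) Spectra. For $\operatorname{Im}z>0$ and deterministic matrices $B$ of bounded operator norm, almost surely*
$$\frac1p\operatorname{Tr}B\left[\left(\frac{Y^*Y}n-z\right)^{-1}-\left(\frac{Q^*Q}n-z\right)^{-1}\right]\longrightarrow0.$$
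*The Lévy distance between the two empirical spectral distributions tends to zero almost surely.*

*(c) Learning. Conditionally on any sequence $W\in\Omega_n$,*
$$\inf_{\mathcal C_n}\widehat{\mathcal R}_Y-\inf_{\mathcal C_n}\widehat{\mathcal R}_Q\xrightarrow{\ \mathbb P\ }0,\qquad \sup_{\mathcal C_n}|\mathcal R_Y-\mathcal R_Q|\longrightarrow0.$$
*Fix $t>0$ and $I\subseteq\mathbb R$. If, with probability tending to one, all $t$-minimizers for $Q$ have test error in $I$, then, with probability tending to one, all $t/2$-minimizers for $Y$ have test error within $o(1)$ of $I$.*

**Theorem 2 (Criterion for Gaussian equivalence).** *Let $f$ be admissible, and consider the condition*
$$n\,\mathbb P(|f_n(h)|>t\sqrt n)\longrightarrow0\quad\text{for every }t>0. \tag{4}$$

*(a) Under (4), Theorem 1(b) holds with $Q^{\rm G}$ in place of $Q$. So do parts (a) and (c) if the readout columns also satisfy $\|a\|_3^3\le Kn^{-1/2}$. For fixed $f\in L^2(\gamma)$ this extra restriction is unnecessary, and the parameters of $Q^{\rm G}$ may be computed from $f$ itself.*

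*(b) If (4) fails, then along a subsequence the empirical spectral distribution of $Y^*Y/n$ converges almost surely to a law with unbounded support. No model (1) with bounded parameters has this limit.*

### 5.1 Outline of the Proof

A characteristic function depends on each summand only modulo $2\pi$. This reduction turns an arbitrary activation into an array of bounded functions with small variances. Lemma 1 shows that the dependence within such an array is carried by dimers, and Proposition 1 sums the dimers to a Gaussian factor.

Proposition 2 identifies that factor with the linear and rank-two terms of (3). This gives Theorem 1(a). The other two parts follow by replacing rows one at a time, in a log-determinant and in a free energy respectively.

### 5.2 Auxiliary Results I

Let $(g_\alpha)$ be a finite jointly Gaussian family of nondegenerate vectors of dimension at most two. After an affine change of each vector, we may take them to be standard. Write their joint covariance as $I+\rho$, and put
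$$\Lambda=\|I+\rho\|_{\rm op}\ge1,\qquad \varepsilon=\text{the largest modulus of an entry of }\rho.$$
For arrays $\xi=(\xi_\alpha(g_\alpha))$ of real square-integrable functions, define
$$\|\xi\|^2=\sum_\alpha\operatorname{Var}\xi_\alpha,\qquad \mathcal B(\xi,\xi')=\sum_{\alpha\ne\beta}\operatorname{Cov}(\xi_\alpha,\xi'_\beta).$$
Let $\Pi\xi_\alpha$ be the sum of the Hermite components of $\xi_\alpha$ of degrees one and two.

**Lemma 1 (Dimer reduction).** *Fix $k\ge2$ and suppose $\varepsilon\le1/(4k)$. Then*
$$|\mathcal B(\xi,\xi')|\le C\Lambda\|\xi\|\|\xi'\|,\qquad |\mathcal B(\xi,\xi')-\mathcal B(\Pi\xi,\Pi\xi')|\le C\Lambda\varepsilon\|\xi\|\|\xi'\|. \tag{5}$$
*If $\xi^1,\dots,\xi^k$ are centered, $\|\xi^j\|\le1$ and $\operatorname{Var}\xi^j_\alpha\le\delta^2$, then*
$$\sum_{\alpha_1,\dots,\alpha_k\ {\rm distinct}}\mathbb E\prod_{j=1}^k\xi^j_{\alpha_j}=\sum_\pi\prod_{\{j,l\}\in\pi}\mathcal B(\xi^j,\xi^l)+O_k(\delta\Lambda^{k^2}), \tag{6}$$
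*where $\pi$ runs over the pairings of $\{1,\dots,k\}$.*

*Proof.* Adding independent coordinates, assume that each $g_\alpha$ has dimension two. Let $\hat\xi(r)$, $r\in\mathbb N_0^2$, denote the coefficients in the orthonormal Hermite basis. For distinct indices, the diagram formula (see Slepian, 1972) reads
$$\mathbb E\prod_j\xi^j_{\alpha_j}=\sum_m w(m)\prod_j\hat\xi^j_{\alpha_j}(r_j)\prod_e\rho_e^{m_e},\qquad w(m)=\frac{\prod_{j,s}\sqrt{r_{js}!}}{\prod_em_e!}.$$
Here $e$ runs over the pairs $\{(j,s),(l,t)\}$ with $j\ne l$ and $s,t\in\{1,2\}$. Also $\rho_e=\rho_{\alpha_js,\alpha_lt}$, $m_e\in\mathbb N_0$, and $r_{js}=\sum_{e\ni(j,s)}m_e$. The multinomial theorem gives $w(m)\le(2k)^{|m|}$, where $|m|=\sum_em_e$.

For polynomials this formula is Wick's rule. It extends to $L^2$ because both sides are continuous in each function. On the right, the series converges absolutely. On the left, the relevant submatrix of $\rho$ has norm at most $1/2$, so the joint density relative to the product law is square-integrable.

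Fix $m$, and let $m_{jl}$ be the total multiplicity between $j$ and $l$. Join $j$ and $l$ by an edge when $m_{jl}\ge1$. The correlation factors on this edge form a matrix $A_{jl}(\alpha_j,\alpha_l)$ with zero diagonal, and
$$\|A_{jl}\|_{\rm op}\le\Lambda\,\varepsilon^{(m_{jl}-2)_+}. \tag{7}$$
For $m_{jl}=1$ this holds because $A_{jl}$ is a submatrix of $\rho$. For $m_{jl}\ge2$, note that $(I+\rho)^2\preceq\Lambda(I+\rho)$, so each row of $\rho$ has squared norm at most $\Lambda$. By Cauchy–Schwarz, the absolute row and column sums of $A_{jl}$ are then at most $\Lambda\varepsilon^{m_{jl}-2}$.

For two factors, the terms with $1\le|m|\le2$ give $\mathcal B(\Pi\xi,\Pi\xi')$. Summing (7) over $m$ proves (5). For general $k$,
$$\sum_mw(m)\prod_{\rm edges}\|A_{jl}\|_{\rm op}\le\Lambda^{k^2}\sum_m(2k)^{|m|}\varepsilon^{(|m|-k^2)_+}\le C_k\Lambda^{k^2}. \tag{8}$$

Vertex $j$ carries the vector $b_j(\alpha)=\hat\xi^j_\alpha(r_j)$, with $\|b_j\|_2\le1$ and $\|b_j\|_\infty\le\delta$. Graphs with an isolated vertex contribute zero by centering.

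Remove the distinctness constraint by inclusion–exclusion. Each correction merges some vertices. If this creates a loop, the term vanishes because the edge matrices have zero diagonal. Otherwise a merged vertex carries a vector of $\ell_2$ norm at most $\delta$. By Lemma 4 of Appendix A and (8), the corrections total $O_k(\delta\Lambda^{k^2})$.

The second assertion of Lemma 4 gives the same bound for all graphs in which some vertex has two distinct neighbors. The remaining graphs are perfect matchings. Their unrestricted sums factorize and give the main term of (6). ∎

**Proposition 1 (Factorization).** *Consider a sequence of such families. Let $\phi_\alpha(g_\alpha)$ be real and uniformly bounded, with $\operatorname{Var}\phi_\alpha\le\delta^2$, and put $S=\sum_\alpha\phi_\alpha$. Let $\eta$ be real, centered and jointly Gaussian with the family. Suppose that $\|\phi\|$, $\operatorname{Var}S$ and $\operatorname{Var}\eta$ are bounded, and that $(\varepsilon+\delta)\Lambda^k\to0$ for every $k$. Then*
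$$\mathbb Ee^{i(S+\eta)}=e^{-\sigma/2}\prod_\alpha\mathbb Ee^{i\phi_\alpha}+o(1),\qquad \sigma=\operatorname{Var}(S+\eta)-\|\phi\|^2. \tag{9}$$

*Proof.* Center the $\phi_\alpha$ and write $s_\alpha^2=\mathbb E\phi_\alpha^2$. Suppose first that $\eta=0$, so that $\sigma=\mathcal B(\phi,\phi)$. Expand in formal power series:
$$\frac{e^{z\phi_\alpha}}{\mathbb Ee^{z\phi_\alpha}}=1+\sum_{j\ge1}z^j\xi^{(j)}_\alpha.$$
All coefficients are centered, and
$$\xi^{(1)}_\alpha=\phi_\alpha,\qquad |\xi_\alpha^{(j)}|\le C_j(\phi_\alpha^2+s_\alpha^2)\quad(j\ge2). \tag{10}$$
For $j\ge2$, the function $\xi^{(j)}_\alpha$ therefore has $L^2$ norm $O(s_\alpha)$ and $L^{4/3}$ norm $O(s_\alpha^{3/2})$. Hölder's inequality gives $\|\Pi\xi^{(j)}\|=O(\delta^{1/2})$. By (5), $\mathcal B(\xi^{(j)},\xi^{(l)})\to0$ unless $j=l=1$.

Multiply the series over $\alpha$ and apply (6). Coefficient by coefficient,
$$\frac{\mathbb Ee^{zS}}{\prod_\alpha\mathbb Ee^{z\phi_\alpha}}=\sum_{r\ge0}\frac{(2r-1)!!}{(2r)!}(\sigma z^2)^r+o(1)=e^{\sigma z^2/2}+o(1). \tag{11}$$

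Let $S'$ be a sum of independent copies of the $\phi_\alpha$, and let $N$ be an independent standard normal variable. Fix $K'\ge|\sigma|$. The variables $S'+\sqrt{K'+\sigma}\,N$ have uniformly bounded exponential moments. By (11), each of their moments differs by $o(1)$ from that of $S+\sqrt{K'}\,N$. The method of moments, applied along subsequences, shows that the characteristic functions differ by $o(1)$. Dividing by $e^{-K'/2}$ proves (9).

In general, write $\eta=v\eta_0$ with $\eta_0$ standard. Take independent standard normals $N_1,\dots,N_J$ with average $\overline N$, and set
$$\eta_j=J^{-1/2}\eta_0+N_j-\overline N.$$
These variables are i.i.d. standard, and their sum is $\sqrt J\eta_0$. Their correlations with the $g_\alpha$ are at most $J^{-1/2}$. Adjoining them increases $\Lambda$ by at most one.

Add the summands $vJ^{-1/2}\eta_j\mathbf 1\{|\eta_j|\le\sqrt J\}$. As $J\to\infty$, their sum tends to $\eta$ in $L^2$, their variances sum to $v^2+o(1)$, and the product of their characteristic functions tends to $e^{-v^2/2}$. The first case, with $J$ growing sufficiently fast, gives (9). ∎

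### 5.3 Auxiliary Results II

Given $W$, the variables $h_\alpha$ are jointly Gaussian. In coordinates where $\gamma$ is standard, let $\Sigma=(\Sigma_{\alpha\beta})$ be their block covariance matrix. Put $\Delta_\alpha=\|\Sigma_{\alpha\alpha}-I\|_{\rm op}$ and $\varepsilon_d=d^{-1/2}\log d$.

**Lemma 2 (Typical weights).** *There are sets $\Omega_n$ with $\mathbb P(W\in\Omega_n)\to1$ on which*
$$\|\Sigma\|_{\rm op}\le C,\qquad \max_{\alpha,\beta}\|\Sigma_{\alpha\beta}-\delta_{\alpha\beta}I\|_{\rm op}\le\varepsilon_d,\qquad \sum_\alpha\Delta_\alpha^2\le C.$$
*Moreover, uniformly over $W\in\Omega_n$ and bounded $\|a\|_2$ and $\|q\|_2$, the array $\chi_\alpha=\operatorname{Re}(a_\alpha q(h_\alpha))$ satisfies*
$$\mathcal B(\chi,\chi)=\operatorname{Var}U+o(1),\qquad U=\operatorname{Re}\Big(u_1\sum_\alpha a_\alpha\Big). \tag{12}$$

The proof is in Appendix B. For $W\in\Omega_n$, let $\gamma_\alpha$ be the conditional law of $h_\alpha$. For functions of one variable, $\mathbb E_\alpha$ and $\mathbb E$ denote integration against $\gamma_\alpha$ and $\gamma$.

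Let $L_\alpha=d\gamma_\alpha/d\gamma$, and let $P_\alpha$ be its Hermite component of degree two. Expanding the Gaussian density in $\Sigma_{\alpha\alpha}-I$ gives
$$\|L_\alpha-1\|_4+\|P_\alpha\|_4\le C\Delta_\alpha,\qquad \|L_\alpha-1-P_\alpha\|_2\le C\Delta_\alpha^2. \tag{13}$$
Since $L_\alpha\le2$ on $\{|h|\le\log d\}$ for large $d$, we also have
$$\mathbb E_\alpha\Phi\le2\,\mathbb E\Phi+O(n^{-10})\quad\text{for all measurable }0\le\Phi\le1. \tag{14}$$

**Proposition 2 (Characteristic function of a local field).** *Let $f$ be admissible. For any sequences $W\in\Omega_n$, $a\in\mathcal D_n$ and $\theta\in\mathbb C^d$ of bounded norm, put $\eta=\operatorname{Re}(x\theta)$. Then*
$$\mathbb E[e^{i\operatorname{Re}(Y_1a)+i\eta}\mid W]-\mathbb E[e^{i\operatorname{Re}(Q_1a)+i\eta}\mid W]\longrightarrow0.$$

*Proof.* Put $s_\alpha^2=|a_\alpha|^2+1/n$, so that $\sum_\alpha s_\alpha^2=O(1)$ and $\max_\alpha s_\alpha\to0$. Let $\phi_\alpha\in(-\pi,\pi]$ be $\operatorname{Re}(a_\alpha f)$ reduced modulo $2\pi$. Define
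$$F_\alpha=e^{i\phi_\alpha},\qquad \phi^\circ_\alpha=\operatorname{Re}(a_\alpha f^\circ),\qquad \lambda_\alpha=\operatorname{Re}(a_\alpha\ell),\qquad \chi_\alpha=\operatorname{Re}(a_\alpha q).$$

Both $\phi_\alpha-\phi_\alpha^\circ$ and $F_\alpha-1-i\phi_\alpha^\circ$ are bounded in modulus by
$$C\min\{|\phi_\alpha^\circ|,|\phi_\alpha^\circ|^2\}+C\,\mathbf 1\{|f|>\sqrt n\}.$$
By (2), their $L^1$ norms are $O(s_\alpha^2)$ and their $L^2$ norms are $O(s_\alpha)$. Hence $\|\phi_\alpha\|_2+\|F_\alpha-1\|_2=O(s_\alpha)$, and interpolation gives
$$\|\phi_\alpha-\phi_\alpha^\circ\|_{4/3}+\|F_\alpha-1-i\phi_\alpha^\circ\|_{4/3}\le Cs_\alpha^{3/2}. \tag{15}$$
By (14), $\mathbb E_\alpha\phi_\alpha^2=O(s_\alpha^2)$. Lemma 2 and (5) now verify the hypotheses of Proposition 1 for $\phi_\alpha(h_\alpha)$. We evaluate the two factors in (9).

**Step 1: The product of marginals.** We have $\mathbb E[\phi_\alpha^\circ P_\alpha]=\mathbb E[\chi_\alpha L_\alpha]=\operatorname{Re}(a_\alpha\tilde u_\alpha)$, which is $O(s_\alpha\Delta_\alpha)$. Thus (13) and (15) give
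$$\mathbb E_\alpha F_\alpha-\mathbb EF_\alpha=\mathbb E[(F_\alpha-1)(L_\alpha-1)]=i\operatorname{Re}(a_\alpha\tilde u_\alpha)+O(s_\alpha^{3/2}\Delta_\alpha+s_\alpha\Delta_\alpha^2).$$
Similarly, $\mathbb E[\phi_\alpha^\circ\lambda_\alpha]=\mathbb E\lambda_\alpha^2$, and so
$$\mathbb E[F_\alpha e^{-i\lambda_\alpha}]-\mathbb EF_\alpha=\mathbb E[e^{-i\lambda_\alpha}-1]+\mathbb E[(F_\alpha-1)(e^{-i\lambda_\alpha}-1)]=\tfrac12\mathbb E\lambda_\alpha^2+O(s_\alpha^{5/2}).$$
Both errors sum to $o(1)$, and $\mathbb EF_\alpha=1+O(s_\alpha)$. Dividing by $\mathbb EF_\alpha$ and summing logarithms, we obtain
$$\prod_\alpha\mathbb E_\alpha F_\alpha=\exp\Big(i\operatorname{Re}(\tilde u^\top a)-\tfrac12\sum_\alpha\mathbb E\lambda_\alpha^2+o(1)\Big)\,\mathbb Ee^{i\operatorname{Re}(R_1a)}. \tag{16}$$

**Step 2: The Gaussian factor.** Let $P$ be a real polynomial of degree at most two with $\mathbb E_\alpha P=0$ and $\mathbb E_\alpha P^2=1$. Its coefficients are bounded, and $\mathbb EP=O(\Delta_\alpha)$. By (13) and (15),
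$$\mathbb E_\alpha[(\phi_\alpha-\lambda_\alpha-\chi_\alpha)P]=\mathbb E\phi_\alpha^\circ\,\mathbb EP+O(s_\alpha^{3/2}+s_\alpha\Delta_\alpha)=o(s_\alpha).$$
Hence $\|\Pi(\phi-\lambda-\chi)\|\to0$.

Covariances with $\eta$ involve only Hermite components of degree one. By (5), we may therefore replace $\phi$ by $\lambda+\chi$ in
$$\sigma=\operatorname{Var}\eta+2\operatorname{Cov}(S,\eta)+\mathcal B(\phi,\phi)$$
at a cost of $o(1)$. Put $T=\eta+\sum_\alpha\lambda_\alpha(h_\alpha)$. Odd and even functions of $x$ are uncorrelated, so (12) yields
$$\sigma=\operatorname{Var}T-\sum_\alpha\mathbb E\lambda_\alpha^2+\operatorname{Var}U+o(1). \tag{17}$$

**Step 3: The surrogate.** In suitable independent standard coordinates $\zeta_j$, $j\le2d$, we have $T=\sum_jt_j\zeta_j$ and $U=\sum_jb_j(\zeta_j^2-1)$. Here $\sum_jt_j^2=O(1)$ and $|b_j|=O(d^{-1/2})$. Therefore
$$\mathbb Ee^{i(T+U)}=\prod_j\frac{e^{-ib_j}}{\sqrt{1-2ib_j}}\exp\Big(-\frac{t_j^2}{2(1-2ib_j)}\Big)=e^{-(\operatorname{Var}T+\operatorname{Var}U)/2}+o(1).$$
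Substitute (16) and (17) into (9). The sums $\sum_\alpha\mathbb E\lambda_\alpha^2$ cancel. Up to $o(1)$, what remains is the characteristic function of
$$T+U+\operatorname{Re}(\tilde u^\top a)+\operatorname{Re}(R_1a)=\operatorname{Re}(Q_1a)+\eta.\qquad∎$$

### 5.4 Proof of Theorem 1

For $M\ge1$, put $f^M=f\,\mathbf 1\{|f|\le M\sqrt n\}$. It has the same $\mu,\ell,q$ as $f$. By (2),
$$\|f^M\|_2\le CM,\qquad |\mathbb Ef^M-\mu|\le CM/\sqrt n.$$
By (2) and (14), the probability that this truncation changes a given row of $Y$ or $Q$ tends to zero as $n\to\infty$ and then $M\to\infty$, uniformly on $\Omega_n$.

For the truncated models, each row $V$ satisfies
$$\mathbb E[\|V\|_2^2\mid W]\le C_Mn,\qquad \operatorname{Var}(Vb\mid W)\le C_M\|b\|_2^2. \tag{18}$$
For $Y$ this follows from (14) and (5). For $Q$ it follows from Lemma 2 and $\operatorname{Var}u_1=O(1/d)$.

**Part (a).** These bounds and $\|\tilde u\|_2=O(1)$ show that $(Q_1A-\mu1_p^\top A,x\Theta)$ is tight. Proposition 2 applies to every fixed linear combination of the columns of $A$ and of $\Theta$. By Lévy's continuity theorem, whenever this vector converges in law along a subsequence, its analogue for $Y$ has the same limit. This proves (a), since the sequences $W,A,\Theta$ were arbitrary.

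**Part (b).** By linearity, take $B$ Hermitian with $\|B\|_{\rm op}\le1$. Changing one row or column changes the normalized resolvent trace by at most $4/(p\operatorname{Im}z)$. Each of the independent variables $(X_i,G_i)$ and $w_\alpha$ affects only one row or column. By bounded differences and Borel–Cantelli, it suffices to compare expectations. The same rank bound allows us to replace $f$ by $f^M$.

Condition on $W\in\Omega_n$. For $\lambda\ge2$ and $|s|\le1$, define
$$\Phi_Y(s)=p^{-1}\log\det(\lambda+sB+Y^*Y/n).$$
Replace the rows of $Y$ by those of $Q$ one at a time. By the determinant lemma, the current row $V$ enters through $p^{-1}\log(1+w)$. Here $w=VDV^*/n$, and $0\prec D\preceq I$ is independent of $V$. With $g$ a standard proper Gaussian vector,
$$\log(1+w)=\int_0^\infty(1-e^{-tw})e^{-t}\frac{dt}t,\qquad e^{-tw}=\mathbb E_ge^{i\operatorname{Re}(Va)},\qquad a=2\sqrt{t/n}\,D^{1/2}g. \tag{19}$$

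For fixed $t$, we have $\|a\|_2\le C_t$ and $\|a\|_\infty\le n^{-1/3}$ with probability $1-o(1)$, uniformly in $D$. By Proposition 2, the two values of $\mathbb Ee^{-tw}$ differ by $o(1)$, uniformly in $D$. By (18), they also differ by at most $C_Mt$.

Dominated convergence shows that each replacement costs $o(1/p)$. Hence $\mathbb E[\Phi_Y(s)-\Phi_Q(s)\mid W]\to0$. Since $|\Phi''|\le1$, the same holds for the derivatives at $s=0$. These are the required traces at $z=-\lambda$. Vitali's theorem extends the conclusion to $\mathbb C\setminus[0,\infty)$.

Finally, (18) and the truncation show that the expected spectral distributions are tight. The case $B=I$ thus gives the assertion about the Lévy distance.

**Part (c).** The function $\varphi$ can be approximated in probability by Lipschitz functions, under a law that does not depend on $n$. Thus (a) remains true with $y_1$ in place of $x\Theta$. This proves the uniform comparison of test errors.

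For the training errors we may replace $f$ by $f^M$, because the loss is bounded. Let $m_Y,m_Q$ be the conditional mean rows, whose norms are $O(\sqrt n)$. Symmetrization, contraction and (18) give, for $V\in\{Y,Q\}$,
$$\mathbb E\sup_{\|b\|_2\le1}\frac1n\sum_i|(V_i-m_V)b|\le C_M\big(1+\sqrt{p/n}\big).$$

Fix $s>0$. Partition $\mathcal C_n$ into at most $e^{C_sn}$ cells, on each of which $A$, $m_YA$ and $m_QA$ vary by at most $s$. In each cell choose a point whose penalty is within $s$ of the infimum on that cell. Restricting to these points changes either infimum by at most $C_Ms$ in $L^1$. The restricted minimum is within $C_s/\beta$ of the free energy
$$-\frac1{\beta n}\log\sum_Ae^{-\beta n\widehat{\mathcal R}_V(A)}.$$

Replace the rows one at a time. Row $i$ enters through
$$-(\beta n)^{-1}\log\big\langle e^{-\beta\mathcal L(V_iA,y_i)}\big\rangle,$$
where the Gibbs average is independent of $(V_i,y_i)$. The argument of the logarithm lies in a fixed compact subset of $(0,\infty)$. Approximate the logarithm uniformly there by a polynomial.

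The $j$th power of the Gibbs average is an average, over $A^1,\dots,A^j$, of a fixed bounded Lipschitz function of $(V_iA^1,\dots,V_iA^j,y_i)$. By (a), its expectations in the two models differ by $o(1)$, uniformly in the Gibbs measure. Hence the expected free energies differ by $o(1)$. Each free energy concentrates by bounded differences. Let $\beta\to\infty$, then $s\to0$, then $M\to\infty$.

For the last assertion, apply the comparison of infima to both $\mathcal C_n$ and $\{A\in\mathcal C_n:\mathcal R_Q(A)\notin I\}$, if the latter is nonempty. A gap of $t$ between these infima for $Q$ gives a gap of $t-o_{\mathbb P}(1)$ for $Y$. ∎

### 5.5 Proof of Theorem 2

**Part (a).** Under (4), the row $R_1$ equals $(f^\circ-\ell)(G_1)$ with probability $1-o(1)$. For each $t>0$,
$$\mathbb E|f^\circ|^3\le Ct\sqrt n+n^{3/2}\mathbb P(|f|>t\sqrt n),$$
so $\mathbb E|f^\circ|^3=o(\sqrt n)$. If $\|a\|_3^3=O(n^{-1/2})$, Lyapunov's theorem replaces $R_1a$ by $(\mu1_p^\top+Z_1)a$ in Proposition 2.

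The random vector in (19) satisfies $\mathbb E\|a\|_3^3=O(n^{-1/2})$. By Markov's inequality, the proofs in Section 5.4 therefore apply to $Q^{\rm G}$.

For fixed $f\in L^2(\gamma)$, Lindeberg's theorem applies to every $a\in\mathcal D_n$. Moreover, $f^\circ\to f$ in $L^2$ and $\mu-\mathbb Ef=o(n^{-1/2})$. Using the untruncated parameters thus changes every local field by $o_{\mathbb P}(1)$.

**Part (b).** Pass to a subsequence on which $n\mathbb P(|f|>t\sqrt n)\ge c$ for some $t,c>0$. Let $R'$ be an independent copy of $R$, and put $D=(R-R')/\sqrt n$. Let $S$ retain the entries of $D$ with modulus greater than $t/4$.

The variable $\ell(h)$ has Gaussian tails. Together with (2), this shows that $n\mathbb P(S_{11}\ne0)$ is bounded away from zero and infinity. For each $j$, a given row therefore has probability at least $c_j>0$ of containing exactly $j$ nonzero entries, each alone in its column. Every such row gives a separate singular value of $S$ greater than $t\sqrt j/4$.

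Let $N_A(L)$ count the singular values of $A$ above $L$. Weyl's inequality gives $N_{A+B}(L+L')\le N_A(L)+N_B(L')$. The entries of $D$ are independent and symmetric, so $2S-D$ has the same law as $D$. Hence, for every $L>0$,
$$c_Ln\le\mathbb EN_S(L)\le2\,\mathbb EN_D(L)\le4\,\mathbb EN_{R/\sqrt n}(L/2).$$

With probability tending to one, $(Q-R)/\sqrt n$ is a matrix of bounded norm plus one of rank at most two. Every subsequential limit of the expected spectral distribution of $Q^*Q/n$ therefore has unbounded support. Tightness, concentration and Theorem 1(b) give the assertion for $Y$. In contrast, (1) has operator norm $O(\sqrt n)$ after removal of its rank-one mean. ∎

## 6 Holomorphic Activations

Throughout this section, $\tau_x=\tau_w=0$.

### 6.1 Monomials

Consider $z^k$ with $k/\log n\to\beta\in(0,\infty)$. Rotation invariance gives $\ell=q=0$, and $|h|^2$ is a standard exponential variable.

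For $\beta<1$, take $f_n=z^k/\sqrt{k!}$. Stirling's bound and $e^{s-1}\ge s$ give $(t^2nk!)^{1/k}\ge\log(t^2n\sqrt k)$. Thus (4) holds, and
$$1\ge\mathbb E|f^\circ|^2\ge\mathbb P(\operatorname{Gamma}(k+1)\le\log n)\to1.$$
The limiting spectrum is the Marchenko–Pastur law.

For $\beta>1$, take $f_n=\sqrt n\,z^k/(\log n)^{k/2}$. Then
$$n\mathbb P(|f_n|>t\sqrt n)=n\exp(-t^{2/k}\log n).$$
This is at most $t^{-2\log n/k}$ and tends to $t^{-2/\beta}$. So $f_n$ is admissible and (4) fails. The spectrum is that of an i.i.d. matrix with tail index $2/\beta$. Gaussian equivalence for monomials therefore ends at degree $\log n$.

### 6.2 Activations with Poles

Let $f$ be meromorphic, with uniformly separated poles $z_j$ of maximal order $m\ge1$. Assume
$$|f(z)|\le C\big(1+\operatorname{dist}(z,\{z_j\})^{-m}\big). \tag{20}$$
This covers tanh, tan, the logistic sigmoid, and their derivatives and powers. Integration around the poles gives
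$$\mathbb P(|f|>t)\asymp t^{-2/m}\qquad(t\to\infty). \tag{21}$$

If $m=1$, then $f(z)=r_j/(z-z_j)+O(1)$ near $z_j$, uniformly in $j$. In polar coordinates, uniformly over $|\omega|=1$,
$$\mathbb E\big[(\operatorname{Re}\omega f)^2\mathbf 1\{|f|\le t\}\big]=(\kappa+o(1))\log t,\qquad \kappa=\sum_j|r_j|^2e^{-|z_j|^2}. \tag{22}$$
Both estimates remain valid under Gaussian laws tending to $\gamma$, because their densities converge locally uniformly and are bounded by $Ce^{-|z|^2/2}$.

For $m=1$, the sequence $f/\sqrt{\kappa\log n}$ is admissible and satisfies (4), and its linear part tends to zero. Hence $f(H)^*f(H)/(\kappa n\log n)$ follows the Marchenko–Pastur law. For $m\ge2$, the sequence $n^{(1-m)/2}f$ is admissible and violates (4).

We now ask how many features are needed to recover a linear signal. Fix a deterministic unit vector $\theta\in\mathbb C^d$, and put $\eta=\sqrt2\operatorname{Re}(x\theta)$. With $\operatorname{sgn}0=1$, define
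$$\mathcal E(W)=\inf_{a\in\mathbb C^p,\ b\in\mathbb R}\mathbb P\Big(\operatorname{sgn}\Big(\operatorname{Re}\sum_\alpha a_\alpha f(h_\alpha)+b\Big)\ne\operatorname{sgn}\eta\ \Big|\ W\Big).$$
There is no restriction on the readout.

For $m=1$ we have $f\in L^{3/2}(\gamma)$. From now on $\ell$ and $q$ denote the Hermite components of $f$ itself, and
$$c_1=\mathbb E[f(h)\overline h],\qquad c_2=\mathbb E[f(h)h]=\sum_jr_je^{-|z_j|^2},\qquad \Gamma=|c_1|^2+|c_2|^2.$$
The formula for $c_2$ follows from the residue theorem. It shows that poles can open the conjugate channel, which is closed for holomorphic polynomials.

**Theorem 3 (Width required by poles).** *Assume (20). As $d\to\infty$, the following limits hold in probability.*

*(a) If $m=1$ and $p/(d\log d)\to\psi_*\in(0,\infty)$, then*
$$\mathcal E(W)\longrightarrow\frac1\pi\arctan\sqrt{\frac{\kappa}{\Gamma\psi_*}},$$
*where the limit is $1/2$ if $\Gamma=0$.*

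*(b) If $m\ge2$ and $p\le d^K$ for a fixed $K$, then $\mathcal E(W)\to1/2$.*

By monotonicity in $p$, part (a) gives $\mathcal E\to1/2$ when $p=o(d\log d)$. If $\Gamma>0$, it gives $\mathcal E\to0$ when $p/(d\log d)\to\infty$. For tanh, $\kappa=c_2\approx0.1696$ and $c_1\approx0.7616$.

### 6.3 Proof of Theorem 3

**Lemma 3 (Local fields at logarithmic width).** *Let $m=1$ and $0<\beta<1/4$. Consider any jointly Gaussian family consisting of $O(d\log d)$ complex variables $h_\alpha$ and a real variable $\eta$. Suppose that the laws of the $h_\alpha$ tend uniformly to $\gamma$, that their parameters satisfy $\Lambda=O(\log d)$ and $\varepsilon\le d^{-\beta/2}$, and that $\operatorname{Var}\eta\to1$. Let*
$$\|a\|_2^2=1/\log d,\qquad \|a\|_\infty\le d^{-1/2+\beta},\qquad T=\operatorname{Re}\sum_\alpha a_\alpha(\ell+q)(h_\alpha).$$
*After subtraction of constants, $(\operatorname{Re}\sum_\alpha a_\alpha f(h_\alpha),\eta)$ is asymptotically Gaussian with the covariance of $(T+\sqrt vN,\eta)$. Here $N$ is an independent standard normal variable, $\operatorname{Var}T=O(1)$, and*
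$$\kappa(1/2-\beta)-o(1)\le v\le\kappa/2+o(1).$$

*Proof.* Put
$$\phi_\alpha=\operatorname{Re}(a_\alpha f)\,\mathbf 1\{|a_\alpha f|\le(\log d)^{-1/4}\},\qquad S=\sum_\alpha\phi_\alpha(h_\alpha).$$
By (21), the probability that any summand is altered is $O((\log d)^{-1/2})$. By (22),
$$v:=\|\phi\|^2=(\kappa+o(1))\sum_\alpha|a_\alpha|^2\log(1/|a_\alpha|).$$
The lower bound on $v$ follows from the bound on $\|a\|_\infty$. The upper bound follows from Jensen's inequality.

The truncation levels for $f$ tend uniformly to infinity. Dominated convergence of the Hermite coefficients gives
$$\big\|\Pi\big(\phi-\operatorname{Re}(a(\ell+q))\big)\big\|=o(\|a\|_2),\qquad \|\Pi\phi\|=O(\|a\|_2).$$
Since $\Lambda\|a\|_2^2=O(1)$ and $\|a\|_2\to0$, (5) yields
$$\operatorname{Var}T=O(1),\qquad \operatorname{Var}S=v+\operatorname{Var}T+o(1),\qquad \operatorname{Cov}(S,\eta)=\operatorname{Cov}(T,\eta)+o(1).$$

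Both $\varepsilon$ and $\max_\alpha\operatorname{Var}\phi_\alpha$ are polynomially small in $d$. Proposition 1 therefore applies to each fixed linear combination of $S$ and $\eta-\mathbb E\eta$. The product in (9) is asymptotically a Gaussian characteristic function, because $\sup|\phi_\alpha|\to0$. ∎

*Proof of Theorem 3(a).* Put $k_\alpha=\mathbb E[h_\alpha\eta\mid W]=\theta^*w_\alpha/\sqrt{2d}$. Fix $0<\beta<1/4$ and set $J=\lfloor d^{1-\beta}\rfloor$. Gaussian concentration and union bounds show that, with probability tending to one:

- $\|W\|_{\rm op}^2=O(d\log d)$;
- all entries of $W^*W/d-I$ and all $k_\alpha$ have modulus at most $\varepsilon_d$;
- $\|k\|_2^2=O(\log d)$ and $\|\ell(k)\|_2^2=(\Gamma\psi_*/2+o(1))\log d$;
- every principal submatrix of $W^*W/d$ of size at most $J$ is at least $I/2$.

The last assertion uses $J\log p=o(d)$. We work on this event.

**Step 1: Conditioning on a few features.** Let $|B|\le J$, and let $P$ project onto the span of the columns indexed by $B$. For $\alpha\notin B$, the properties above give
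$$\|Pw_\alpha\|_2^2/d+\|P\theta\|_2^2\le CJ\varepsilon_d^2\le Cd^{-\beta}\log^2d.$$
Condition on $(h_\alpha)_{\alpha\in B}$. With probability $1-o(1)$, the conditional means of $\eta$ and of all remaining $h_\alpha$ are uniformly $o(1)$. The remaining family then satisfies the hypotheses of Lemma 3. Its vector of conditional covariances with $\eta$ differs from $(k_\alpha)_{\alpha\notin B}$ by at most $\|W\|_{\rm op}\|P\theta\|_2/\sqrt d=o(1)$ in $\ell_2$.

**Step 2: The lower bound.** Take any sequence of classifiers. The case $a=0$ is trivial. Otherwise order the coefficients by decreasing modulus, and put $E_j=\sum_{l\ge j}|a_l|^2$. We use the critical index dichotomy of Servedio (2007).

Suppose first that $0<|a_j|^2\le d^{-1+2\beta}E_j$ for some $j\le J$. Rescale the classifier so that $E_j=1/\log d$, and condition on $h_1,\dots,h_{j-1}$. Lemma 3 applies to the remaining sum. Since the conditional means are $o(1)$, the quadratic part of $T$ has covariance $o(1)$ with $\eta$. By Cauchy–Schwarz, $s=\operatorname{Cov}(T,\eta)$ satisfies $s^2\le\Gamma\psi_*/2+o(1)$.

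Along subsequences, the score is therefore asymptotically a constant plus $s\eta+\sqrt{v'}N$, with $v'\ge\kappa(1/2-\beta)$. The best rule for predicting $\operatorname{sgn}\eta$ from this Gaussian observation has error $\pi^{-1}\arctan(\sqrt{v'}/|s|)$. Convergence to a continuous distribution function is uniform in the threshold. So the error is at least
$$\frac1\pi\arctan\sqrt{\frac{(1-2\beta)\kappa}{\Gamma\psi_*}}-o(1).$$

If no such $j$ exists, then
$$E_{J+1}\le(1-d^{-1+2\beta})^JE_1\le e^{-d^\beta/2}E_1.$$
Rescale so that $|a_1|=1$. Since $f$ is integrable, the features beyond the first $J$ contribute $o(1)$ in $L^1$.

By Step 1, the conditional law of $h_1$ given $h_2,\dots,h_J$ tends to $\gamma$ in total variation, in probability. For $|\omega|=1$, the variable $\operatorname{Re}(\omega f(h))$ has no atoms, since $\operatorname{Re}(\omega f)$ is nonconstant and real analytic off the poles. By compactness, the probability that it lies in a short interval is small uniformly in $\omega$ and in the interval.

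Discarding the last $p-J$ features thus changes the predicted sign with probability $o(1)$. Given $h_1,\dots,h_J$, the sign of $\eta$ is asymptotically a fair coin. The error in this case is $1/2+o(1)$. Letting $\beta\to0$ proves the lower bound.

**Step 3: The upper bound.** Assume $\Gamma>0$, since otherwise a constant classifier suffices. Take
$$a_\alpha=\frac{\overline{\ell(k_\alpha)}}{\|\ell(k)\|_2\sqrt{\log d}}.$$
Then $\|a\|_\infty=O(d^{-1/2})$, so Lemma 3 applies with every $\beta$ and gives $v\to\kappa/2$.

Given $x$, the variables $\operatorname{Re}\big(\overline{\ell(k_\alpha)}(\ell+q)(h_\alpha)\big)$ are i.i.d. under the law of $W$. Their mean is $\Gamma\eta/(2d)$: the $q$ term is odd in $w_\alpha$, while
$$\mathbb E[\overline{k_\alpha}h_\alpha\mid x]=\frac{x\theta}{\sqrt2\,d},\qquad \mathbb E[k_\alpha h_\alpha\mid x]=0.$$
Their unconditional second moment is $O(1/d)$. Their sum is therefore $\Gamma p\eta/(2d)+O_{L^2}(\sqrt{\log d})$.

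After normalization, and by Markov's inequality,
$$\mathbb E\big[(T-\sqrt{\Gamma\psi_*/2}\,\eta)^2\mid W\big]\xrightarrow{\ \mathbb P\ }0.$$
Choose $b$ to remove the centering constant in Lemma 3. Jointly with $\eta$, the score converges to $\sqrt{\Gamma\psi_*/2}\,\eta+\sqrt{\kappa/2}\,N$. This attains the stated error. ∎

*Proof of Theorem 3(b).* With probability tending to one, all entries of $W^*W/d-I$ and all $k_\alpha$ have modulus at most $\varepsilon_d$. Put $\nu=2/m\le1$. Take any sequence of nonzero readouts, normalized by $\sum_\alpha|a_\alpha|^\nu=1$, and let $S=\operatorname{Re}\sum_\alpha a_\alpha f(h_\alpha)$.

Fix $t,t'\in\mathbb R$. Let $\phi_\alpha$ and $\phi_0$ be $t\operatorname{Re}(a_\alpha f(h_\alpha))$ and $t'\eta$, reduced modulo $2\pi$. By (21) and Jensen's inequality,
$$\sum_{\alpha\ge0}\mathbb E\phi_\alpha^2\le C,\qquad \sum_{\alpha\ge0}\mathbb E|\phi_\alpha|\le C+C\sum_{\alpha\ge1}|a_\alpha|^\nu\log(1/|a_\alpha|)\le C\log d.$$

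Consider any fixed number $k$ of distinct variables among $\eta,h_1,\dots,h_p$. Where all have modulus at most $\log d$, their joint density relative to the product law is $1+O(\varepsilon_d\log^2d)$. The complement has probability $O(e^{-c\log^2d})$ under both laws. For the centered arrays in (10), the left side of (6) is consequently
$$O\big(\varepsilon_d\log^{k+2}d+p^ke^{-c\log^2d}\big)=o(1).$$
Thus (11) holds with $\sigma=0$. The moment argument following (11) uses only bounded summands and bounded $\|\phi\|$. It shows that $(S,\eta)$ has asymptotically the characteristic function of $(S',\eta)$, where the summands of $S'$ are independent of one another and of $\eta$.

By (21), truncating these summands at level $M$ changes $S'$ with probability $O(M^{-\nu})$ and leaves variance $O(M^{2-\nu})$. Hence $S'$ is tight after centering. Its subsequential limits have no atoms, as we now check.

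If $\max_\alpha|a_\alpha|$ stays bounded away from zero, one independent summand already has an atomless limit. Suppose instead that $\max_\alpha|a_\alpha|\to0$. For small $z\in\mathbb C$, a pole of order $m$ gives
$$\mathbb P(\operatorname{Re}(zf)\in[1,2])\ge c|z|^\nu,\qquad \mathbb P(|\operatorname{Re}(zf)|\le1/2)\ge1/2.$$
Symmetrization yields $|\mathbb E_\alpha e^{i\operatorname{Re}(zf)}|\le e^{-c|z|^\nu}$. Every limiting characteristic function is then bounded by $e^{-c|t|^\nu}$, so the limit has a density.

After centering, all subsequential limits of $(S,\eta)$ are therefore products of atomless laws. The classification error tends to $1/2$, uniformly in the threshold. ∎

## 7 Conclusions

Gaussian equivalence combines two assertions: the nonlinear residual acts as independent noise, and that noise is Gaussian. For Gaussian data and weights in the proportional regime, the first holds for every admissible activation, up to an explicit term of rank two. For the spectrum, the second holds exactly under (4).

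Holomorphic activations fall on both sides of this boundary. Simple poles preserve Gaussianity after rescaling, but cost a logarithmic factor in width. Multiple poles produce heavy-tailed noise that no polynomial width can overcome.

Some questions remain. Theorem 1(c) concerns bounded losses and delocalized readouts. We have not treated the two-sided projections $\mathbf u^\top f(H)\mathbf v$ that also appear in Kanazawa's conjecture. We have also not derived an explicit spectral equation for (3) when both the linear response and the heavy-tailed noise survive.

## Appendix A. A Bound for Graph Sums

The following estimate is a variant of the operator argument of Mingo and Speicher (2012).

**Lemma 4.** *Consider a finite loopless multigraph without isolated vertices. Attach a real vector $b_v$ to each vertex and a real matrix $A_e$ to each edge. Then*
$$\Big|\sum_{(\alpha_v)}\prod_vb_v(\alpha_v)\prod_{e=(v,w)}A_e(\alpha_v,\alpha_w)\Big|\le\prod_v\|b_v\|_2\prod_e\|A_e\|_{\rm op}.$$
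*For any one vertex with two distinct neighbors, $\|b_v\|_2$ may be replaced by $\|b_v\|_\infty$.*

*Proof.* Order the vertices, and orient each edge from its earlier endpoint to its later one. To a vertex with $r$ incoming and $s$ outgoing edges, associate the operator
$$\sum_\alpha b_v(\alpha)\,e_\alpha^{\otimes s}(e_\alpha^{\otimes r})^\top,$$
where $(e_\alpha)$ is the standard basis. Its norm is $\|b_v\|_\infty$ if $r,s\ge1$, and $\|b_v\|_2$ otherwise.

The sum is the composition of these operators and the edge matrices in the chosen order, each tensored with the identity on the other open edges. Submultiplicativity gives the bound. For the second assertion, place the chosen vertex between two of its neighbors. ∎

## Appendix B. Typical Weight Matrices

*Proof of Lemma 2.* We have $\|\Sigma\|_{\rm op}\le C\|W\|_{\rm op}^2/d$, which gives the first bound.

Each $w_\alpha$ is a fixed complex linear combination of two independent standard real Gaussian vectors $\omega^1_\alpha,\omega^2_\alpha$. Every entry of $\Sigma_{\alpha\beta}$ is a fixed linear combination of the numbers $\langle\omega_\alpha^s,\omega_\beta^t\rangle/d$, and $\mathbb E\Sigma_{\alpha\beta}=\delta_{\alpha\beta}I$. Bernstein's inequality and a union bound give the second estimate.

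The $\Delta_\alpha$ are independent, with $\mathbb E\Delta_\alpha^2=O(d^{-1})$ and $\mathbb E\Delta_\alpha^4=O(d^{-2})$. Chebyshev's inequality gives the third.

For (12), expand each $\chi_\alpha$ in a fixed real basis of the Hermite polynomials of degree two. Let $q_1,q_2$ be basis elements, and put $u^{(j)}=\mathbb E[q_j(h_1)\mid x]$. For $\alpha\ne\beta$, Wick's rule shows that
$$M_{\alpha\beta}=\operatorname{Cov}\big(q_1(h_\alpha),q_2(h_\beta)\mid W\big)$$
is a quadratic form in the entries of $\Sigma_{\alpha\beta}$.

The columns of $W$ are independent, and $\mathbb Eq_j(H_{11})=0$ because $H_{11}$ and $h$ have the same second moments. Therefore $\mathbb EM_{\alpha\beta}=\mathbb E[u^{(1)}u^{(2)}]=O(1/d)$. These means contribute $\operatorname{Var}U+O(1/d)$ to $\mathcal B(\chi,\chi)$. It remains to show that the matrix with off-diagonal entries $M_{\alpha\beta}-\mathbb EM_{\alpha\beta}$ and zero diagonal has operator norm $o_{\mathbb P}(1)$.

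It suffices to treat the centered off-diagonal entries of
$$d^{-2}\langle\omega_\alpha^s\otimes\omega_\alpha^{s'},\ \omega_\beta^t\otimes\omega_\beta^{t'}\rangle.$$
Write the two tensors as $\delta_{ss'}I+\Xi_\alpha$ and $\delta_{tt'}I+\Xi'_\beta$. The covariance operators $K_1,K_2$ of $\Xi,\Xi'$ act on $\mathbb R^{d^2}$ and have norm at most two. The cross terms $d^{-2}\operatorname{Tr}\Xi_\alpha$ and $d^{-2}\operatorname{Tr}\Xi'_\beta$ form matrices with expected squared Frobenius norm $O(p^2d^{-3})=O(1/d)$.

The remaining matrix $N_{\alpha\beta}=d^{-2}\langle\Xi_\alpha,\Xi'_\beta\rangle\mathbf 1\{\alpha\ne\beta\}$ has entries with fourth moment $O(d^{-4})$. In $\mathbb E\operatorname{Tr}[(NN^\top)^2]$, the terms with a repeated index total $O(p^3d^{-4})$. Each term with four distinct indices equals
$$d^{-8}\operatorname{Tr}(K_1K_2K_1K_2)=O(d^{-6}).$$
Thus $\mathbb E\|N\|_{\rm op}^4=O(1/d)$. We include in $\Omega_n$ the event that these finitely many matrices have norm at most $d^{-1/8}$. Its probability tends to one. ∎
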